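\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\g}{\mathsf g}
\newcommand{\s}{\mathfrak s}
\newcommand{\cN}{\mathcal N}
\newcommand{\Op}{O_\prec}

\title{Level Statistics of Barab\'asi--Albert Graphs:\\ GOE Universality and a Poisson Transition at $m=n^{1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study the adjacency matrix of the Barab\'asi--Albert multigraph with $n$ vertices and $m$ edges per new vertex, where $m$ exceeds a large fixed power of $\log n$ and $m/n\to c\in[0,1/2)$. We prove that the eigenvalues near a random energy have GOE statistics and that the eigenvectors are delocalized. The energy is uniform in an interval, which may contain only polylogarithmically many eigenvalues. For $c>0$ this holds on compact subsets of the bulk. For $c=0$ it holds at energies of size at most $m/(\log n)^C$ and at most $(1-\tau)(2mn)^{1/4}$, a range reaching far into the power-law tail of the spectrum. We also locate the transition from sparse to dense behavior, up to logarithmic factors. At energies that are a fixed fraction of $(2mn)^{1/4}$, the statistics are Poisson with localized eigenvectors if $m\le n^{1/3}/(\log n)^C$, and GOE with delocalized eigenvectors if $n^{1/3}(\log n)^C\le m=o(n)$.

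\tableofcontents

\section{Introduction}

\subsection{Background and related work}

The Barab\'asi--Albert (B--A) graph \cite{BA} is the standard model of a scale-free network. Its spectral density is not a semicircle: it has a triangle-like center and a tail of order $\lambda^{-5}$ \cite{Far,DGMS}. Simulations show two kinds of behavior on finer scales. Eigenvalue spacings follow the Gaussian Orthogonal Ensemble (GOE) \cite{BJ}, while the leading eigenvector concentrates around the largest hub \cite{GKK}.

Rigorous results exist at the two ends of the range of $m$, the number of edges per new vertex. For fixed $m$, the top eigenvalues are asymptotic to square roots of degrees \cite{FFF}. Montealegre and Vu \cite{MV} identify the limiting spectral measure and prove that the top eigenvectors are localized. For $m=cn$, Miller and Rysmakhanov \cite{MR} describe the bulk by a quadratic vector equation (QVE) and find the leading eigenvalue. None of these papers treats the spacings in the bulk, or says where one regime gives way to the other.

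GOE statistics are known for Wigner-type matrices \cite{AEK}, Erd\H os--R\'enyi graphs \cite{HLY,HK,BCHHK} and random regular graphs \cite{BH,HHW}. In those models all degrees are typically comparable. Poisson statistics are known at the edge of very sparse Erd\H os--R\'enyi graphs \cite{ADK}, and semilocalization is known for scale-free graphs with independent edges and small mean degree \cite{BK}. The B--A graph has dependent edges, and its degrees range from $m$ to $\sqrt{mn}$. We know of no earlier proof of GOE statistics for a preferential attachment graph.

We use the P\'olya representation of \cite{BBCS} and the theorem of Bourgade and Huang \cite{BH} that loop equations characterize the GOE point process. The route to the loop equations through a two-resolvent estimate and quantum unique ergodicity is that of \cite{GHW}; see also \cite{YY}. The main new step is a local law for a resolvent regularized by the degrees. It controls hubs and ordinary vertices together, uniformly from the center of the spectrum into its tail.

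\subsection{Model and notation}

We use the model of \cite{MR}, with general $m=m(n)$. Start from a clique on $t_0=m+1$ vertices. Each vertex $a=t_0+1,\dots,n$ sends $m$ edges, independent given the past, to earlier vertices. An edge goes to $j<a$ with probability $d_j(a-1)/D_{a-1}$, where $d_j(t)$ is the degree at time $t$ and $D_t=m(2t-m-1)$. Let $\P$ be the law of this graph and $M$ its adjacency matrix, with multiplicities. Put
\[
D=D_n,\qquad L=\log n,\qquad \lambda_*=D^{1/4}.
\]
The largest expected degree is asymptotic to $\lambda_*^2$. Throughout, $C_0$ is a sufficiently large absolute constant, and we assume
\[
m\ge L^{2C_0},\qquad m/n\to c\in[0,1/2).
\]

\noindent\textbf{The QVE.} Let $s_0=(D_{t_0}/D)^{1/2}$ and $\bar w(s)=m/\max(s,s_0)$ for $0<s\le1$. Points $s<s_0$, and clique vertices, form class $1$. All other points and vertices form class $2$. Let $\HH$ be the open upper half-plane. For $k=(k_1,k_2)\in\HH^2$, write $k_{(s)}$ for the component belonging to the class of $s$. Consider
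\begin{equation}\label{qve}
\g(s)=-\frac1{\lambda+\bar w(s)k_{(s)}},\qquad k_1=\int_{s_0}^1\g(s)\,ds,\qquad k_2=\int_0^1\g(s)\,ds.
\end{equation}
With $s^2=(2x-c)/(2-c)$ and $z=\lambda/\sqrt m$, this becomes, after rescaling $k$, the system of \cite[Theorem 1.1]{MR} as $n\to\infty$. For $c>0$, the \emph{bulk} is the set of real $z$ at which that system has a solution in $\HH^2$.
\medskip

\noindent\textbf{Admissible energies.} If $c>0$, fix a compact subset $\mathcal K$ of the bulk and let $\mathcal E_n=\sqrt m\,\mathcal K$. If $c=0$, fix $\tau\in(0,1)$ and let
\[
\mathcal E_n=\big\{\lambda:\ |\lambda|\le mL^{-C_0},\ |\lambda|\le(1-\tau)\lambda_*\big\}.
\]
Lemma \ref{lem:qve} solves \eqref{qve} at these energies. Define the density of states and the rescaled point process by
\[
\nu_n(\lambda)=\frac D\pi\int_0^1\frac{\Im\g(s)}{\bar w(s)}\,ds,\qquad
\Xi_\lambda=\sum_{q=1}^n\delta_{\pi\nu_n(\lambda)(\lambda_q(M)-\lambda)}.
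\]
Let $\mathrm{Sine}_1$ be the bulk point process of the GOE, with intensity $1/\pi$. Point processes converge in law for the vague topology.
\medskip

\noindent\textbf{Conventions.} Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $c,\tau,\mathcal K$. We write $X\prec Y$, or $X=\Op(Y)$, if $|X|\lesssim L^CY$ for an absolute constant $C$. We choose $C_0$ last, much larger than all such $C$.

\subsection{Main results}

\begin{theorem}[GOE statistics]\label{thm:goe}
Let $I_n\subset\mathcal E_n$ be an interval of length at least $L^{C_0}/\min_{I_n}\nu_n$. Let $\lambda$ be uniform on $I_n$ and independent of the graph. Then $\Xi_\lambda$ converges to $\mathrm{Sine}_1$.
\end{theorem}

\begin{theorem}[Delocalization]\label{thm:deloc}
With probability tending to one, every unit eigenvector $\mathbf u$ of $M$ with eigenvalue $\lambda\in\mathcal E_n$ satisfies
\[
\|\mathbf u\|_\infty^2\prec\frac{(\sqrt m+|\lambda|)^6}{nm^3}.
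\]
\end{theorem}

\begin{theorem}[The transition]\label{thm:transition}
Fix $0<\tau_1<\tau_2<1$. Let $\lambda$ be uniform on $I_n=[\tau_1\lambda_*,\tau_2\lambda_*]$ and independent of the graph. In both cases below, $\nu_n(\lambda)\sim4nm^2/\lambda^5$.
\begin{enumerate}
\item[(a)] If $n^{1/3}L^{2C_0}\le m=o(n)$, then $\Xi_\lambda$ converges to $\mathrm{Sine}_1$. With probability tending to one, all unit eigenvectors with eigenvalue in $I_n$ satisfy $\|\mathbf u\|_\infty^2\prec(n/m^3)^{1/2}$.
\item[(b)] If $L^{2C_0}\le m\le n^{1/3}L^{-2C_0}$, then $\Xi_\lambda$ converges to the Poisson process of intensity $1/\pi$. With probability tending to one, all unit eigenvectors with eigenvalue in $I_n$ satisfy $\|\mathbf u\|_\infty^2\ge L^{-C}$, for an absolute constant $C$.
\end{enumerate}
\end{theorem}

In case (b), Theorem \ref{thm:goe} still applies at lower energies, so the two kinds of statistics coexist in one graph.

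Here is a heuristic for the exponents. A hub of degree $\lambda^2$ produces a level near $\lambda$. Edges between hubs broaden this level by about $m/\lambda$, while neighboring levels are about $\lambda^5/(nm^2)$ apart. An eigenvector should therefore spread over $nm^3/\lambda^6$ hubs. At $\lambda\asymp\lambda_*$ this number is $(m^3/n)^{1/2}$.

We do not treat bounded $m$, or a single deterministic energy. We also expect Poisson statistics for $mL^C\le|\lambda|\ll\lambda_*$, but do not prove this.

\section{P\'olya weights and the expected adjacency matrix}

\subsection{The weights}

Label the edges outside the clique. If the edge $e$ was sent by $a$, let $J_e<a$ be its other endpoint. Let $\Q$ be the law of the variant in which the edges are placed one at a time, with the degrees of earlier vertices updated after each edge.

Take independent variables $\psi_j\sim\mathrm{Beta}(m,D_j-m)$ for $j>t_0$ and $\chi_j\sim\mathrm{Gamma}(m)/m$ for $j\le t_0$. Put $S_j=\prod_{l>j}(1-\psi_l)$ for $j\ge t_0$, and
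\[
\phi_j=\psi_jS_j\quad(j>t_0),\qquad \phi_j=S_{t_0}\frac{\chi_j}{\chi_1+\dots+\chi_{t_0}}\quad(j\le t_0).
\]
Thus $S_j=\sum_{i\le j}\phi_i$ and $S_n=1$.

\begin{lemma}[P\'olya representation; cf.\ \cite{BBCS}]
Given $\phi$, choose the $J_e$ independently, with law $p_a=\phi\mathbf 1_{[a-1]}/S_{a-1}$ when $e$ is sent by $a$. The resulting graph has law $\Q$.
\end{lemma}

\begin{proof}
The clique weights arise by the same stick-breaking, with $\psi_j\sim\mathrm{Beta}(m,(j-1)m)$. Integrating over all $\psi_j$ gives each configuration a probability proportional to $\prod_{j\ge2}B(d_j,\sum_{i<j}d_i)$, where $d_j$ is the final degree. This product telescopes to a constant times $\prod_j\Gamma(d_j)$. The sequential rule gives the same expression.
\end{proof}

An event has \emph{very high probability} if it fails with $\Q$-probability at most $e^{-L^4}$. In each estimate below, $L^4$ can be replaced by a higher fixed power at the cost of more logarithms. We therefore take unions over $n^{O(1)}$ events freely.

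Set $D_j=D_{t_0}$ for $j\le t_0$, and
\[
w_j=D\phi_j,\qquad s_j=(D_j/D)^{1/2},\qquad \bar w_j=m/s_j,\qquad
h_j=\begin{cases}\bar w_j/D,&j\le t_0,\\ m/(DS_{j-1}),&j>t_0.\end{cases}
\]
Let $\bar M=\E_\Q[M\mid\phi]$, and let $V$ be $\bar M$ with the clique block set to zero. Then $V_{aj}=mp_a(j)=h_aw_j$ for $a>\max(j,t_0)$. Define the matrix $V^0_{il}=w_i\phi_l\mathbf 1\{\max(i,l)>t_0\}$, which has rank two.

\begin{lemma}\label{lem:weights}
There are i.i.d.\ variables $\chi_j\sim\mathrm{Gamma}(m)/m$, $j\le n$, such that with very high probability
\[
\chi_j=1+\Op(m^{-1/2}),\qquad \frac{w_j}{\bar w_j\chi_j}=1+\Op(D_j^{-1/2}),\qquad \frac{Dh_j}{\bar w_j}=1+\Op(D_j^{-1/2}).
\]
Consequently $\bar M_{il}=w_i\phi_l(1+\Op(m^{-1/2}))$ and $V_{il}=V^0_{il}(1+\Op(m^{-1/2}))$ for $i\ne l$. Also $m\lesssim w_j\lesssim\sqrt D$, $\sum_j\phi_jw_j\lesssim mL$, and $\sum_{w_j>x}\phi_j\lesssim m/x$.
\end{lemma}

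\begin{proof}
For $j>t_0$, write $\psi_j$ as $m\chi_j$ divided by the sum of $m\chi_j$ and an independent $\mathrm{Gamma}(D_j-m)$ variable. This denominator is $D_j(1+\Op(D_j^{-1/2}))$. The same holds for $m\sum_{i\le t_0}\chi_i$. The variable $\log(1-\psi_l)$ has mean $\frac12\log(D_{l-1}/D_l)+O(l^{-2})$ and subexponential fluctuations of order $1/(l\sqrt m)$. Bernstein's inequality gives $S_j=s_j(1+\Op(D_j^{-1/2}))$. The claims follow by substitution.
\end{proof}

\subsection{Returning to the original model}

Let $\mathcal L=d\P/d\Q$, a function of the $J_e$. Extend $\P$ to the weights by $\P=\mathcal L\,\Q$. Let $\mathcal M$ be the event that all entries of $M$ are at most $L^2$.

\begin{lemma}\label{lem:transfer}
The event $\mathcal M$, and every event of very high probability, has $\P$-probability at least $1-e^{-L^2}$. On $\mathcal M$, the $\P$-law of $J_e$ given the weights and all other edges is $p_a(j)(1+\Op(1/m))$.
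\end{lemma}

\begin{proof}
Under $\P$, the process $\exp(m^2d_j(a)/D_a)$ is a supermartingale, because $e^t-1\le2t$ on $[0,1]$ and $D_a=D_{a-1}+2m$. It starts below $e^m$. Outside probability $ne^{-m}$, every $M_{aj}$ is therefore conditionally binomial with mean at most $2$. Hence $\P(\mathcal M^c)\le e^{-2L^2}$.

Suppose $r<m$ edges of $a$ have been placed, $x_j\le L^2$ of them at $j$. Write $d_j=d_j(a-1)\ge m$ and $D'=D_{a-1}$. The likelihood ratio of the next edge has second moment
\[
\frac{D'+r}{D'^2}\sum_j\frac{d_j^2}{d_j+x_j}\le\frac{D'+r}{D'^2}\Big(D'-r+\sum_j\frac{x_j^2}{d_j}\Big)\le1+\frac{2L^2}{D'}.
\]
Multiplying gives $\E_\Q[\mathcal L^2\mathbf 1_{\mathcal M}]\le e^{O(L^3)}$. The first claim follows by Cauchy--Schwarz.

Up to a constant, $\mathcal L=\prod_{b>t_0}\prod_{j<b}\prod_{0\le r<M_{bj}}(1+r/d_j(b-1))^{-1}$. Inserting $e$ at $j$ changes the logarithm of this product by at most $O(L^2/m)+L^2\sum_{b}M_{bj}/d_j(b-1)^2\lesssim L^2/m$.
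\end{proof}

\subsection{A concentration inequality}

Write $\E_e$ for expectation over $J_e$ given everything else. The next lemma is a form of Stein's method for concentration \cite{Cha}.

\begin{lemma}\label{lem:stein}
Fix the weights and work under $\Q$. Let $X=\sum_e\xi_e$, and let $X^e$ not depend on $J_e$. Assume all these variables are bounded by $n^{O(1)}$, and let $\beta\ge n^{-O(1)}$. Suppose that on an event $\mathcal G$,
\[
\Big|\sum_e\E_e\xi_e\Big|\le\beta,\qquad\sum_e\E_e\big[|\xi_e-\E_e\xi_e|\,|X-X^e|\big]\le\beta^2,
\]
and $|X-X^e|\le\beta$ for every $e$ and every value of $J_e$. Then, for $T\ge10$,
\[
\Q(|X|\ge2T\beta)\le n^{O(1)}\big(e^{-T}+\Q(\mathcal G^c)\big).
\]
\end{lemma}

\begin{proof}
We may take $X$ real and bound its upper tail. Let $f(x)=\min(1,e^{x/\beta-T})$. Then
\[
\E[Xf(X)]=\E\Big[f(X)\sum_e\E_e\xi_e+\sum_e\E_e\big[(\xi_e-\E_e\xi_e)(f(X)-f(X^e))\big]\Big].
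\]
On $\mathcal G$ the integrand is at most $(1+e^2)\beta f(X)\le9\beta f(X)$. Thus $\E[(X-9\beta)f(X)]\le n^{O(1)}\Q(\mathcal G^c)$. The left side is at least $\beta\,\Q(X\ge T\beta)-\beta e^{9-T}$.
\end{proof}

\section{Quadratic vector equations}

\subsection{The limiting equation}

Let $\Lambda=\sqrt m+|\lambda|$. When $\lambda$ varies so little that $\Lambda$ changes by at most a factor $2$, we may keep $\Lambda$ fixed. For $0\le\eta\le2/\Lambda$, put
\[
\kappa_0=\frac m{\Lambda^3},\qquad\kappa=\kappa_0+\eta,\qquad\gamma=\frac1{\kappa\Lambda^2},\qquad\gamma_0=\frac\Lambda m,\qquad N=D\kappa_0^2.
\]
Since $\Lambda^4\lesssim D$, we have $\gamma+m^{-1/2}+N^{-1/2}\lesssim\gamma_0$. On $\mathcal E_n$ we have $\gamma_0\lesssim L^{-C_0}$.

Regularize \eqref{qve} by replacing $\lambda$ with $\lambda+\ii\eta(\Lambda^2+\bar w(s))$. Let $b_\alpha$ be the integral of $\bar w\g^2$ over class $\alpha$.

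\begin{lemma}\label{lem:qve}
Let $\lambda\in\mathcal E_n$, or let $c=0$ and $|\lambda|\le(1-\tau)\lambda_*$. For large $n$ the regularized system has a unique solution in $\HH^2$, and
\[
\Im k_\alpha\asymp\kappa,\qquad|k_\alpha|\lesssim\Lambda^{-1},\qquad|\partial_\eta k|+\Lambda^2|\partial_\lambda k|\lesssim1,\qquad|1-b_2(1+b_1)|\gtrsim1.
\]
If $c=0$ and $\lambda/\sqrt m\to\infty$, then $\nu_n(\lambda)\sim2mD/\lambda^5$.
\end{lemma}

\begin{proof}
For $\eta>0$, existence and uniqueness follow from the Earle--Hamilton fixed point theorem, as in \cite{HFS}. Let $a_\alpha$ be the integral of $\bar w|\g|^2$ over class $\alpha$. Taking imaginary parts gives $a_2(1+a_1)\le1$ at any solution in $\HH^2$. The Jacobian determinant of the system is $1-b_2(1+b_1)$. If it vanished, then $b_2=a_2$, so $\g$ would be real on class $2$, which is impossible. Every solution at $\eta=0$ is therefore the limit of the solutions for $\eta>0$, and is unique.

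Let $E_0$ be a large constant, large enough to cover $\mathcal K$ when $c>0$.

\emph{Case 1: $|\lambda|\le E_0\sqrt m$.} Rescale so that $m=1$. By compactness and the implicit function theorem, it suffices to have a solution at $\eta=0$ for the limiting value of $s_0$. For $c>0$ this is the definition of the bulk. For $c=0$ the limiting equation is $k=-\int_0^1s(\lambda s+k)^{-1}ds$. The bound $a_2\le1$ keeps $k$ bounded as $\eta\downarrow0$. If a limit point $k$ were real, Fatou's lemma would give $\int_0^1s|\lambda s+k|^{-2}ds\le1$. Then $\lambda s+k$ has no zero on $[0,1]$, and the two sides of the equation have opposite signs. So the limit lies in $\HH$.

\emph{Case 2: $c=0$ and $|\lambda|>E_0\sqrt m$.} By symmetry take $\lambda>0$. Put $y=m/\Lambda^2$, $z=\lambda+\ii\eta\Lambda^2$ and $\tilde k=k+\ii\eta$. Integrating, the system becomes
\begin{equation}\label{explicit}
k_1=-\frac{1-s_0}z+\frac{m\tilde k_2}{z^2}\log\frac{z+m\tilde k_2}{zs_0+m\tilde k_2},\qquad k_2=k_1-\frac{s_0^2}{zs_0+m\tilde k_1}.
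\end{equation}
Consider the set of $k\in\overline{\HH}{}^2$ with $|k_\alpha+1/z|\le c'/\Lambda$, where $c'$ is small. On this set
\[
\Re\big[z(zs_0+m\tilde k_\alpha)/m\big]\le(1-\tau)^2-1+O(c')+o(1)\le-\tau/2,
\]
so $|zs_0+m\tilde k_\alpha|\asymp m/\Lambda$. The right sides of \eqref{qve} are therefore $-1/z+O(\Lambda^{-1}y\log(1/y))$. Their $k$-derivatives are $O(y\log(1/y))$ and their $z$-derivatives are $O(\Lambda^{-2})$. For large $E_0$ we have a contraction. This proves all the bounds except the one on $\Im k$.

If $\eta\Lambda$ exceeds a small constant, then $\Im k_\alpha\asymp\Im(-1/z)\asymp\kappa$. Otherwise the logarithm in \eqref{explicit} has imaginary part close to $-\pi$, and its prefactor is close to $-m/\lambda^3$. Thus
\[
\Im k_1=(1-s_0)\Im(-1/z)+\pi'm\lambda^{-3}+O\big(y\log(1/y)(\Im k_2+\eta)\big),
\]
with $\pi'$ close to $\pi$, and $\Im(k_2-k_1)=O(y(\Im k_1+\eta))$. Hence $\Im k_\alpha\asymp\kappa$. At $\eta=0$ we get $\Im k_\alpha\sim\pi m/\lambda^3$ as $y\to0$. Finally, $\lambda\g=-1-\bar wk\g$ gives
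\begin{equation}\label{density}
\pi\lambda\nu_n(\lambda)=-D\Im(2k_1k_2-k_1^2),
\end{equation}
which proves the last claim.
\end{proof}

\subsection{The equation with the random weights}

Define
\[
\theta_j=w_j+\Lambda^2,\qquad\sigma_j=\frac{w_j}{\theta_j},\qquad g_j=-\frac1{\lambda+\ii\eta\theta_j+w_jk_{(j)}},\qquad\rho_0=\frac\kappa{\Lambda^2},\qquad\rho_j=\rho_0\theta_j^2|g_j|^2.
\]
We also regard $\Theta=(\theta_j)$, $\sigma$ and $g$ as diagonal matrices. The number $\rho_j$ will be the scale of the resolvent at vertex $j$. The definitions give
\[
\sqrt{\rho_0}=\kappa\sqrt\gamma,\qquad|g_j|^2\le\gamma\rho_j,\qquad\Im g_j\lesssim\kappa\theta_j|g_j|^2\le\rho_j.
\]

\begin{lemma}\label{lem:disc}
With very high probability, uniformly in $\lambda\in\mathcal E_n$ and $0\le\eta\le2/\Lambda$:
\begin{enumerate}
\item[(i)] $\kappa\lesssim\rho_j\lesssim\gamma$ and $\kappa\theta_j|g_j|\lesssim1$. If $w_j$ exceeds a large multiple of $\Lambda^2$, then $\rho_j\lesssim\kappa$. At $\eta=0$ we have $\kappa\theta_j|g_j|\lesssim\sigma_j$.
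\item[(ii)] $\sum_j\phi_j\rho_j\lesssim\kappa$, $\sum_j\phi_jw_j(|g_j|+\rho_j)\prec m/\Lambda$, and $\phi_j(|g_j|+\rho_j)\lesssim\gamma_0\kappa$. There is a set $\mathcal R$ on which $w_j\asymp\Lambda^2$ and $\rho_j\asymp\gamma$, with $\sum_{\mathcal R}\phi_j\gtrsim\kappa_0/\gamma$.
\item[(iii)] $\sum_lV_{il}g_l=w_ik_{(i)}+\Op(\gamma_0\kappa\theta_i)$ and $\sum_lV^0_{il}\Im g_l=w_i\Im k_{(i)}(1+\Op(\gamma_0))$. The sum of $\phi_jw_jg_j^2$ over class $\alpha$ is $b_\alpha+\Op(\gamma_0)$.
\item[(iv)] At $\eta=0$, $\sum_j\Im g_j\sim\pi\nu_n(\lambda)\asymp D\kappa_0/\Lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\kappa\Lambda\gtrsim1$, then $|g_j|\asymp\Lambda/\theta_j$, and (i) and (ii) follow from Lemma \ref{lem:weights}. Otherwise we are in Case 2 with $\eta\Lambda$ small. Put $w_*=-\lambda/\Re k_2$. This is close to $\lambda^2$, so $w_*/\bar w_1$ stays below a constant less than $1$. Since $|k_1-k_2|\lesssim\kappa_0$, separating real and imaginary parts gives
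\[
|g_j|^{-1}\asymp\kappa\theta_j+|w_j-w_*|/\Lambda.
\]
This proves (i). For $t$ between $m/\Lambda^2$ and a small constant, we claim that
\[
\sum_{|w_j-w_*|\le t\Lambda^2}\phi_j\asymp tm/\Lambda^2.
\]
Indeed, the expected number of the independent variables $\bar w_j\chi_j$ in this window is of order $tDm/\Lambda^4\gtrsim N$, so Chernoff's bound applies. Replacing them by $w_j$ moves them by $\Op(\Lambda^4/(m\sqrt D))=o(m)$. Summing over dyadic $t$ proves (ii), with $\mathcal R$ the window at $t\asymp\kappa\Lambda$.

For (iii), let $\hat k_1=\sum_{j>t_0}h_jg_j$ and $\hat k_2=\sum_jh_jg_j$. For a clique vertex $i$, $\sum_lV_{il}g_l=w_i\hat k_1$. For $i>t_0$ and $j<i$, we have $h_iw_j=w_ih_j(1+\Op(m^{-1/2}))$ and $w_i\lesssim w_j$. Therefore
\[
\Big|\sum_lV_{il}g_l-w_i\hat k_2\Big|\prec m^{-1/2}\sum_j\phi_jw_j|g_j|+w_i\phi_i|g_i|\prec\gamma_0\kappa\theta_i.
\]
We compare $\hat k$ with $k$ in five steps, using (ii) and $D_j^{-1/2}\asymp w_j/(m\sqrt D)$.
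\begin{enumerate}
\item Replacing $h_j$ by $s_j-s_{j-1}$, or by $s_0/t_0$ on the clique, costs $\Op(1/(\Lambda\sqrt D))$.
\item Replacing $w_j$ by $\bar w_j\chi_j$ inside $g_j$ costs $\Op\big(\sum_j\phi_jw_j^2|g_j|^2/(\Lambda m\sqrt D)\big)=\Op(\gamma/\sqrt D)$.
\item Truncate the $\chi_j$ to $1+\Op(m^{-1/2})$. The terms are now independent and $O(1/(D\kappa))$, with total variance $O(1/D)$. Replacing the sum by its mean costs $\Op(D^{-1/2})$.
\item The mean is an average, over a single variable $\chi$, of Riemann sums. Bounding the Riemann error by the weighted total variation costs $\Op(1/(D\kappa))$.
\item The resulting integrals are the right sides of the regularized system with $\chi\tilde k$ in place of $\tilde k=k+\ii\eta$. Their derivatives in $\tilde k$ are $\Op(m/\Lambda^2)$ in both cases of Lemma \ref{lem:qve}. Setting $\chi=1$ costs $\Op(\kappa_0/\sqrt m)$.
\end{enumerate}
Each error is $\Op(\gamma_0\kappa)$. A polynomial net gives uniformity. This proves the first two claims of (iii); for the second, use $\Im g_l>0$ to exchange $h_l$ and $\phi_l$. The same comparison holds when $k$ is moved by a small multiple of $\kappa$. Cauchy's estimate then gives the third claim.

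In Case 1, (iv) is convergence of a Riemann sum. In Case 2, sum $\lambda\Im g_j=-w_j\Im(k_{(j)}g_j)$ over $j$ and compare with \eqref{density}. The error is $\Op(\gamma_0D\kappa/\Lambda)$. In both cases $\sum_j\Im g_j\asymp D\kappa\sum_j\phi_j|g_j|^2\asymp D\kappa/\Lambda^2$.
\end{proof}

Lemma \ref{lem:qve} also gives
\begin{equation}\label{glip}
|g_j(\lambda,\eta)-g_j(\lambda',\eta')|\lesssim\rho_j\,\frac{|\eta-\eta'|+|\lambda-\lambda'|/\Lambda^2}\kappa
\end{equation}
whenever the fraction is $O(1)$ and $\eta'+\kappa_0\asymp\kappa$. The two sets of $\rho_j$ are then comparable.

\section{Local law}

Fix weights that satisfy Lemmas \ref{lem:weights} and \ref{lem:disc}. We add an index $0$ by setting $e_0=\phi$ and $g_0=0$. For a matrix $G$, write $G_{uv}=e_u^\top Ge_v$ for $0\le u,v\le n$, and $G_{fv}=f^\top Ge_v$ for a vector $f$. The indices $i,j,l,a,o$ are always vertices. Put
\[
G=(M-\lambda-\omega\Theta)^{-1},\qquad\ell=D\kappa_0|\Im\omega|,\qquad\Psi=\max_{0\le u,v\le n}\frac{|G_{uv}-\delta_{uv}g_u|}{\sqrt{\rho_u\rho_v}}.
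\]

\subsection{Expansion in one edge}

In this subsection we assume $\ell\gtrsim1$ and $\Psi\prec1$. The values of $\lambda$ and $\omega$ in $G$ need not be those that define $g$ and $\rho$.

The Ward identity reads $\Im\omega\sum_l\theta_l|G_{lv}|^2=\Im G_{vv}$. Hence
\begin{equation}\label{apriori}
|G_{ul}|\prec\sqrt{\gamma\rho_u},\qquad\sum_l\phi_l|G_{lv}|^2\prec\kappa\rho_v/\ell.
\end{equation}
With $\|f\|_*^2=D\kappa\sum_l|f_l|^2/\theta_l$, we also have
\begin{equation}\label{vec}
|G_{fv}|\prec\|f\|_*\sqrt{\rho_v/\ell},\qquad|G_{ff}|\lesssim\|f\|_*^2/\ell,\qquad\sum_l\phi_l|G_{fl}|^2\lesssim\kappa\|f\|_*^2/\ell^2.
\end{equation}
Write $\bar M=D\phi\phi^\top+M_1$. Lemma \ref{lem:weights} gives
\begin{equation}\label{norms}
\|p_a\|_*^2\le\kappa/S_{a-1}\asymp\kappa w_a/m,\qquad\|M_1e_i\|_*^2\prec w_i^2\rho_0.
\end{equation}

A hat denotes a quantity computed with one edge $e$ deleted. Inserting or deleting an edge changes $G$ by a resolvent series with ratio $\Op(\gamma)$. Each insertion produces each endpoint once as an index. So, if $o$ is either endpoint,
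\begin{equation}\label{oneedge}
|G_{uv}-\hat G_{uv}|\prec\sqrt{\gamma\rho_u}\,|G_{ov}|+\sqrt{\gamma\rho_v}\,|G_{uo}|+\gamma^{3/2}\sqrt{\rho_u\rho_v\rho_o}\prec\gamma\sqrt{\rho_u\rho_v}.
\end{equation}
In particular $\Psi\prec1$ persists when one edge is deleted or moved.

Fix $i$ and $v$. Let $q_e(l)$ be the $\Q$-probability that $e$ joins $i$ to $l$, so that $\sum_eq_e(l)=V_{il}$. Put $\Sigma_i=\sum_lV_{il}G_{ll}$ and
\[
\xi_e=\sum_l\Big[\big(\mathbf 1\{e=\{i,l\}\}-q_e(l)\big)G_{lv}+q_e(l)G_{ll}G_{iv}\Big],\qquad\sum_e\xi_e=((M-\bar M)G)_{iv}+\Sigma_iG_{iv}.
\]

Call a function $F$ of the graph a \emph{test function} if $F\prec1$ and there is a symmetric matrix $F'$, also a function of the graph, with the following properties. We have $F'_{jl}\prec\sqrt{\rho_j\rho_l}$. Inserting an edge $\{a,j\}$ changes $F$ by $2F'_{aj}+\Op(\gamma\sqrt{\rho_a\rho_j})$, and changes each $F'_{il}$ by $\Op(\gamma\sqrt{\rho_i\rho_l})$. These bounds are required on the given graph and on graphs differing from it in one edge.

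\begin{lemma}[Integration by parts]\label{lem:ibp}
Let $F$ be a test function. Suppose that $\delta\prec1$ and that, after deleting any one edge,
\begin{equation}\label{delta}
|\hat G_{p_au}|\le\delta\sqrt{\kappa w_a\rho_u/m},\qquad|\hat F'_{p_aa}|\le\delta\sqrt{\kappa w_a\rho_a/m},\qquad|\hat G_{p_ap_a}|\le\delta\kappa w_a/m
\end{equation}
for all $a,u$. Then, under $\Q$, or under $\P$ on $\mathcal M$,
\[
\sum_e\E_e[F\xi_e]=\sum_lV_{il}\big(2F'_{il}-FG_{li}\big)G_{lv}+\Op\big((\gamma_0+\delta)\,w_i\sqrt{\rho_0\rho_v}\big).
\]
\end{lemma}

\begin{proof}
Put $z_l=\sqrt{\rho_l}+|G_{lv}|/\sqrt{\rho_v}$, so that $\sum_l\phi_lz_l^2\prec\kappa$. By Lemma \ref{lem:transfer}, passing from $\P$ to $\Q$ costs
\[
\Op\Big(m^{-1}\sqrt{\rho_v}\sum_lV_{il}z_l\Big)=\Op(\gamma_0w_i\sqrt{\rho_0\rho_v}).
\]
So we work under $\Q$. If $e$ is sent by $a$, and a superscript shows the position of $e$, then
\begin{equation}\label{split}
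\E_e[F\xi_e]=\sum_lq_e(l)\Big[(FG_{lv})^{il}-\sum_jp_a(j)(FG_{lv}-FG_{ll}G_{iv})^{aj}\Big].
\end{equation}
For an edge $\{o,o'\}$ we have
\begin{align*}
(FG_{lv})^{oo'}&=\hat F(\hat G_{lv}-\hat G_{lo}\hat G_{o'v}-\hat G_{lo'}\hat G_{ov})+2\hat F'_{oo'}\hat G_{lv}+\Op(\gamma^{3/2}z_lz_o\sqrt{\rho_v}),\\
(FG_{ll}G_{iv})^{oo'}&=\hat F\hat G_{ll}\hat G_{iv}+\Op(\gamma^{3/2}z_l(z_l+z_o)\sqrt{\rho_v}).
\end{align*}
The second line follows from \eqref{oneedge}. For the first, consider a term of the series with two or more insertions. Its first factor is $\Op(\sqrt{\gamma\rho_l})$. If $o$ occurs in a middle factor, that factor is $\Op(\sqrt{\gamma\rho_o})$ and the last is $\Op(\sqrt{\gamma\rho_v})$. Otherwise the last factor is $\hat G_{ov}$ and the middle one is $\Op(\gamma)$. The terms involving the change in $F$ obey the same bound by its definition.

In the first term of \eqref{split} take $o=l$. In the second take $o=l=a$ if $a>i$, and $o=j$ if $a=i$. There is no contribution from $a<i$. By Cauchy--Schwarz the remainders sum to
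\[
\Op\Big(\gamma^{3/2}\sqrt{\rho_v}\sum_lV_{il}z_l^2\Big)=\Op(\gamma w_i\sqrt{\rho_0\rho_v}).
\]
The terms $\hat F\hat G_{lv}$ and $\hat F\hat G_{ll}\hat G_{iv}$ cancel in \eqref{split}. The rest of its first term gives the stated main term, and removing the hats costs the same error.

It remains to bound the first-order part of the second term,
\[
\sum_e\sum_lq_e(l)\big[\hat F(\hat G_{la}\hat G_{p_av}+\hat G_{lp_a}\hat G_{av})-2\hat F'_{ap_a}\hat G_{lv}\big].
\]
For $a=i$, the sum over $l$ replaces $l$ by $p_i$. There are $m$ such edges, and \eqref{delta} bounds their total by $\Op(\delta\kappa w_i\sqrt{\gamma\rho_v})$, as required. For $a>i$ we have $l=a$, and the total is
\[
\Op\Big(\delta w_i\sqrt{\kappa\rho_v}\sum_l\phi_l\sqrt{w_l/m}\,\big(|g_l|+\rho_l+\sqrt{\rho_l}\,z_l\big)\Big).
\]
By Cauchy--Schwarz and Lemma \ref{lem:disc}(ii), the last sum is $\Op(\Lambda^{-1}+\sqrt{\kappa/\Lambda})=\Op(\Lambda^{-1})$.
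\end{proof}

\subsection{The self-consistent equation}

Now take $\omega=\ii\eta$, with $g$ and $\rho$ evaluated at $(\lambda,\eta)$. Put $\varepsilon=\gamma_0+\ell^{-1/2}$.

\begin{lemma}\label{lem:sce}
Let $\ell\ge1$. Outside an event of $\Q$-probability $n^{O(1)}(e^{-L^6}+\Q(\Psi>L^2))$, we have for all $i,v$
\begin{equation}\label{sce}
G_{0v}\prec\varepsilon\sqrt{\rho_0\rho_v},\qquad
G_{iv}-\delta_{iv}g_i=g_i(\Sigma_i-w_ik_{(i)})G_{iv}+\Op(\varepsilon\sqrt{\rho_i\rho_v}).
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:stein} on $\{\Psi\le L^2\}$ to $X=g_i\sum_e\xi_e$, with $X^e=\hat X$. Set $f=g_i\bar Me_i=g_iw_i\phi+g_iM_1e_i$. The equation defining $G$ gives
\begin{equation}\label{X}
X=g_i(e_v)_i-G_{iv}+g_i(\Sigma_i-w_ik_{(i)})G_{iv}-G_{fv}.
\end{equation}
Lemma \ref{lem:disc} shows that $g_i(\Sigma_i-w_ik_{(i)})\prec1$. Note that $|g_i|w_i\sqrt{\rho_0}=\sigma_i\sqrt{\rho_i}$. By \eqref{vec} and \eqref{norms}, the vector $f$ obeys \eqref{apriori} and \eqref{oneedge} like an index of weight $\rho_i$. Moreover \eqref{delta} holds with $F=1$ and $\delta\prec\ell^{-1/2}$. Lemma \ref{lem:ibp} and \eqref{apriori} therefore give
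\[
g_i\sum_e\E_e\xi_e\prec\varepsilon\sqrt{\rho_i\rho_v}.
\]

Put
\[
y_l=\frac{|G_{li}|+|G_{fl}|}{\sqrt{\rho_i}}+\frac{|G_{lv}|}{\sqrt{\rho_v}}+\varepsilon\sqrt{\rho_l}.
\]
Then $\sum_l\phi_ly_l^2\prec\varepsilon^2\kappa$ and $y_l\prec\sqrt\gamma$. Moving one edge changes $y_l$ by at most a logarithmic factor. Let $o$ be an endpoint of $e$. The resolvent series and \eqref{apriori} give $\Sigma_i-\hat\Sigma_i\prec w_i\kappa\sqrt{\gamma\rho_o}/\ell$. Hence, by \eqref{X} and \eqref{oneedge},
\[
X-\hat X\prec\sqrt{\gamma\rho_i\rho_v}\,y_o\prec\gamma\sqrt{\rho_i\rho_v}.
\]
Take $o=a$ if $a>i$, and $o=J_e$ if $a=i$. Up to a term that does not depend on $J_e$, \eqref{oneedge} gives
\[
\xi_e\prec\sqrt{\rho_v}\sum_l\big(\mathbf 1\{e=\{i,l\}\}+q_e(l)\big)y_l.
\]
The second sum in Lemma \ref{lem:stein} is thus
\[
\Op\Big(|g_i|\sqrt{\gamma\rho_i}\,\rho_v\sum_lV_{il}y_l^2\Big)=\Op(\varepsilon^2\rho_i\rho_v).
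\]
Taking $T=L^6$, we obtain $X\prec\varepsilon\sqrt{\rho_i\rho_v}$.

By \eqref{vec}, $G_{fv}=g_iw_iG_{0v}+\Op(\varepsilon\sqrt{\rho_i\rho_v})$. For $v=0$, the first term of \eqref{X} is $g_i\phi_i=O(\gamma_0\sqrt{\rho_i\rho_0})$, since $D\rho_0\gtrsim1/\gamma_0$. So it remains only to bound $G_{0v}$. The Ward identity gives $\sum_l\phi_l|G_{lv}|^2\prec\kappa_0\rho_v/\ell$, and $\mathcal R\setminus\{v\}$ has $\phi$-mass $\gtrsim\kappa_0/\gamma$. Hence some $i\in\mathcal R\setminus\{v\}$ satisfies $G_{iv}\prec\sqrt{\rho_i\rho_v/\ell}$. For this $i$ we have $|g_i|w_i\asymp\sqrt{\rho_i/\rho_0}$, and \eqref{X} gives $G_{0v}\prec\varepsilon\sqrt{\rho_0\rho_v}$.
\end{proof}

\begin{theorem}[Local law]\label{thm:local}
There is an absolute constant $C_1$ such that, with very high probability, $\Psi\prec\gamma_0+\ell^{-1/2}$ for all $\lambda\in\mathcal E_n$ and all $\omega=\ii\eta$ with $L^{C_1}/(D\kappa_0)\le\eta\le2/\Lambda$.
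\end{theorem}

\begin{proof}
Write $\Delta_i=G_{ii}-g_i$. By Lemma \ref{lem:disc}(iii), $\Sigma_i-w_ik_{(i)}=(V\Delta)_i+\Op(\gamma_0\kappa\theta_i)$.

At $\eta=2/\Lambda$, the bound $\|\Theta^{1/2}G\Theta^{1/2}\|\le1/\eta$ gives $\Psi\lesssim L$, so \eqref{sce} holds. Here $\rho_i\asymp\kappa$, and
\[
|g_i(V\Delta)_iG_{ii}|\le2w_i(\eta\theta_i)^{-2}\|\Delta\|_\infty\le\tfrac12\|\Delta\|_\infty.
\]
Thus $\Delta_i\prec\varepsilon\rho_i$, and then $\Psi\prec\varepsilon$.

For general $\eta$, \eqref{sce} and $\Psi\le L^2$ imply
\[
\Delta_i=g_i^2(V^0\Delta)_i+O(\Psi^2\rho_i)+\Op(\varepsilon\rho_i).
\]
Write $(V^0\Delta)_i=w_i\kappa t_{(i)}$. Multiply by $\phi_i/\kappa$ and sum over each class. We get $t_1=b_2t_2$ and $t_2=(1+b_1)t_1$, up to errors $O(\Psi^2)+\Op(\varepsilon)$. By Lemma \ref{lem:qve}, $t_1$ and $t_2$ are of the size of these errors. Substituting back, and using \eqref{sce} off the diagonal, gives
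\begin{equation}\label{quad}
\Psi\lesssim\Psi^2+L^C\varepsilon.
\end{equation}

The spectral theorem for $\Theta^{-1/2}(M-\lambda)\Theta^{-1/2}$ shows that, for $|\omega|\lesssim\eta$,
\begin{equation}\label{mono}
|G_{uv}(\omega)-G_{uv}(\ii\eta)|\lesssim\frac\eta{|\Im\omega|}\big(\Im G_{uu}(\ii\eta)\,\Im G_{vv}(\ii\eta)\big)^{1/2}.
\end{equation}
With \eqref{glip}, the bound $\Psi\le1$ at $\eta$ therefore gives $\Psi\lesssim1$ on $[\eta/2,\eta]$. Lemma \ref{lem:sce} on a polynomial net then gives \eqref{quad} on that interval. For large $C_1$, continuity in $\eta$ yields $\Psi\prec\varepsilon$ there. There are $O(L)$ such steps, and each multiplies the failure probability by $n^{O(1)}$. This is harmless against $e^{-L^6}$. A net in $\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deloc}]
Let $M\mathbf u=\lambda\mathbf u$ and $\eta=L^{C_1}/(D\kappa_0)$, so that $\kappa\asymp\kappa_0$. The vector $\Theta^{1/2}\mathbf u$ is a null vector of $\Theta^{-1/2}(M-\lambda)\Theta^{-1/2}$. Hence
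\[
\mathbf u_j^2\le\eta\,\Im G_{jj}\cdot\mathbf u^\top\Theta\mathbf u\prec\frac{\rho_j}{D\kappa_0}\,\mathbf u^\top\Theta\mathbf u.
\]
For large $T$, it follows that $\sum_{w_j>T\Lambda^2}w_j\mathbf u_j^2\prec T^{-1}\mathbf u^\top\Theta\mathbf u$. Taking $T$ to be a power of $L$ gives $\mathbf u^\top\Theta\mathbf u\prec\Lambda^2$. Therefore $\mathbf u_j^2\prec\gamma_0\Lambda^2/(D\kappa_0)=1/N$. Lemma \ref{lem:transfer} transfers this bound to $\P$.
\end{proof}

\section{GOE statistics}

\subsection{Rescaling}

From now on $\ell=L^{C_2}$ is fixed, where $C_1\ll C_2\ll C_0$. Powers of $L$ hidden in $\prec$ do not depend on $C_2$. Divide $I_n$ into windows of length $\asymp\ell/\nu_n$. It suffices to prove Theorem \ref{thm:goe} for an arbitrary sequence of such windows.

Let $\lambda_0$ be the center of the window. Evaluate $\Lambda,k,g,\rho$ at $(\lambda_0,0)$, so that $\kappa=\kappa_0$ and $\gamma=\gamma_0$. Put
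\[
\cN=\sum_j\theta_j\Im g_j\asymp D\kappa,\qquad r=\Theta g/\cN,\qquad\langle A\rangle=\Tr(A\Im r)
\]
for diagonal $A$. Lemma \ref{lem:disc} gives $\langle1\rangle=1$ and $\langle\sigma\rangle\asymp\langle1-\sigma\rangle\asymp1$. Write $\lambda=\lambda_0+x\Lambda^2/\cN$. Then $x$ is uniform on a centered interval of length $\asymp\ell$. Define
\[
H_x=\cN\Theta^{-1/2}(M-\lambda)\Theta^{-1/2}=H_0-x(1-\sigma),\qquad R_x(\zeta)=(H_x-\zeta)^{-1}.
\]
With $\tilde f=(\cN\Theta^{-1})^{1/2}f$, the resolvent $G$ at $\omega=\zeta/\cN$ satisfies $G_{ff'}=\tilde f^\top R_x(\zeta)\tilde f'$. Also $\|\tilde f\|\asymp\|f\|_*$.

Let $\mathcal G$ be the intersection of $\mathcal M$ with the event of Theorem \ref{thm:local}. By Lemma \ref{lem:transfer}, we may condition on weights for which $\P(\mathcal G^c\mid\phi)\le e^{-L^2/3}$. All quantities below are polynomially bounded, so $\mathcal G^c$ does not affect their expectations. On $\mathcal G$, \eqref{glip} and \eqref{mono} give, for every $x$,
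\begin{equation}\label{scales}
\Psi\prec t^{-1/2}\ \text{ at }\zeta=\ii t,\ \ L^{C_1+1}\le t\le\ell,\qquad\Psi\prec1\ \text{ for $\zeta$ in a compact subset of }\mathbb C\setminus\mathbb R.
\end{equation}

\subsection{Equidistribution of eigenvectors}

\begin{lemma}\label{lem:two}
Let $A$ be a bounded real diagonal matrix that depends only on the weights, with $\langle A\rangle=0$. For $R=R_0(\ii\ell)$ we have $\E\|RAR^*\|_F^2\prec\ell^{-7/2}$.
\end{lemma}

\begin{proof}
Let $\dagger$ denote either the identity or complex conjugation. Put $\varepsilon=\ell^{-1/2}$, $Z=\lambda_0+\ii\ell\Theta/\cN$, $A'=\ell\Theta A/\cN$ and $U=GA'G^\dagger$. Then
\[
\begin{pmatrix}M-Z&-A'\\0&M-Z^\dagger\end{pmatrix}^{-1}=\begin{pmatrix}G&U\\0&G^\dagger\end{pmatrix},\qquad U_{uv}=\ell\,\tilde e_u^\top RAR^\dagger\tilde e_v.
\]
Regard this inverse as an $n\times n$ matrix with $2\times2$ entries. Since $\|\ell R\|\le1$, we have $U_{uv}\prec\sqrt{\rho_u\rho_v}$, and the rows and columns of $U$ obey \eqref{apriori} and \eqref{vec}. The proof of Lemma \ref{lem:ibp} with $F=1$ uses only these bounds and the resolvent series, with the factors in the order written. So it applies to the block matrix, with $v=i$ and $\delta\prec\varepsilon$. The upper right entry gives
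\[
\E\Big[((M-\bar M)U)_{ii}+\Sigma_iU_{ii}+G^\dagger_{ii}\sum_lV_{il}U_{ll}\Big]\prec\varepsilon w_i\sqrt{\rho_0\rho_i}.
\]
Use $MU=ZU+A'G^\dagger$, \eqref{norms} and \eqref{scales}, and multiply by $g_i$. Since $\kappa\theta_i|g_i|\lesssim\sigma_i$, we obtain
\begin{equation}\label{U}
\E U_{ii}=g_ig_i^\dagger\Big(A'_i+\sum_lV^0_{il}\,\E U_{ll}\Big)+\mathrm{err}_i,\qquad
\mathrm{err}_i\prec\sigma_i\Big(\varepsilon\rho_i+\sqrt{\rho_i/\rho_0}\;\E|U_{0i}|\Big).
\end{equation}
Cauchy--Schwarz and \eqref{apriori} give $\sum_i\theta_i|\mathrm{err}_i|/\cN\prec\varepsilon$.

Write the inner sum in \eqref{U} as $w_i\kappa t_{(i)}$, where $t_\alpha\prec1$. Multiply by $\phi_i/\kappa$ and sum over each class. The term $A'$ contributes $O(\ell/N)$. If $\dagger$ is the identity, we get the stable system from the proof of Theorem \ref{thm:local}, so $t_\alpha\prec\varepsilon$. If $\dagger$ is conjugation, we get
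\[
t_1=t_2\sum_{j>t_0}\phi_jw_j|g_j|^2+\Op(\varepsilon).
\]
By Lemma \ref{lem:disc}(iii), the vector $\Im k/\kappa$ satisfies the same relation. Hence $\kappa t_\alpha=t\Im k_\alpha+\Op(\varepsilon\kappa)$ for some $t\prec1$. Up to an admissible error, the corresponding term in \eqref{U} is $t\Im g_i$.

Now multiply \eqref{U} by $A_i\theta_i/\cN$ and sum. As $\langle A\rangle=0$, in both cases
\[
\ell\,\E\Tr(RAR^\dagger A)=\ell\Tr(A^2rr^\dagger)+\Op(\varepsilon).
\]
Take half the real part of the difference of the two identities. This gives
\[
\ell^3\,\E\|RAR^*\|_F^2=\ell\,\E\Tr(\Im R\,A\Im R\,A)=\ell\Tr(A^2(\Im r)^2)+\Op(\varepsilon).
\]
The last trace is $O(1/N)$, because $\Tr\Im r=1$ and $\|r\|\lesssim1/N$.
\end{proof}

Averaging over the energy brings this estimate down to the scale of a single spacing. Write $\E_x$ for the average over $x$.

\begin{lemma}\label{lem:avg}
For $A$ as in Lemma \ref{lem:two}, $\E\,\E_x\|R_x(\ii)AR_x(\ii)^*\|_F^2\prec\ell^{-1/8}$. On $\mathcal G$, every vector $f$ that does not depend on $x$ satisfies $\E_x\|R_x(\ii)f\|^2\prec\ell^{-3/8}\|f\|^2$.
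\end{lemma}

\begin{proof}
Put $B=(1-\sigma)^{1/2}$. Then $BR_x(\ii)B=(B^{-1}(H_0-\ii)B^{-1}-x)^{-1}$ is the resolvent of a dissipative matrix. The usual spectral averaging identity, obtained by closing the contour, gives
\[
\int_{\mathbb R}\|R_x(\ii)Bf\|^2dx=\int_{\mathbb R}\Im\big(f^*BR_x(\ii)Bf\big)\,dx=\pi\|f\|^2.
\]
Let $T=\ell^{3/8}$, and let $P$ project onto the vertices with $w_j>T\Lambda^2$. Their $\phi$-mass is $O(1/T)$. On them $\rho_j\lesssim\kappa$ and $\Im g_j\lesssim\kappa/T$. So the Ward identity and \eqref{scales} give
\[
\|R_x(\ii)P\|_F^2\prec T^{-1},\qquad\|PR\|_F^2\prec\ell^{-1}T^{-2}.
\]
On the other vertices $B^{-2}\le T+1$. For any matrix $Y$ that does not depend on $x$, we conclude that
\begin{equation}\label{avg}
\E_x\|R_x(\ii)Y\|_F^2\prec\frac T\ell\|Y\|_F^2+\frac1T\|PY\|_F^2.
\end{equation}
This proves the second claim.

For the first, write $R_x(\ii)=K_xR$, where $K_x=1+R_x(\ii)(xB^2+\ii-\ii\ell)$ has norm $O(\ell)$. With $Y=RAR^*$, we have $\|K_xYK_x^*\|_F\lesssim\ell\|K_xY\|_F$. Apply \eqref{avg} to $Y$ and $B^2Y$, and use $\|PY\|_F^2\prec\ell^{-3}T^{-2}$. The expectation is
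\[
\Op\big(\ell^{-3/2}+T\ell^{-1/2}+\ell T^{-3}\big)=\Op(\ell^{-1/8}).\qedhere
\]
\end{proof}

Below, expectations include the average over $x$. The points $\zeta,\zeta_j$ lie in a fixed compact subset of $\mathbb C\setminus\mathbb R$, and we drop the subscript from $R_x$.

\medskip\noindent\textbf{Deterministic directions.} Put $t=\ell^{1/12}$. The identity $R(\zeta)=R(\ii t)+(\zeta-\ii t)R(\ii t)R(\zeta)$ and the bound $\|R(\ii t)\tilde e_u\|^2\prec\rho_u/t$ give
\begin{equation}\label{iso}
|G_{fu}|\prec\sqrt{\rho_u}\,\big(t^{-1/2}\|\tilde f\|+t^{1/2}\|R(\ii)\tilde f\|\big).
\end{equation}
For a fixed $f$, the right side has mean $\Op(\ell^{-1/24}\sqrt{\rho_u}\,\|\tilde f\|)$.

We need this simultaneously for all $f=p_a$. For $a<b$ we have $\|p_a-p_b\|_*^2\le\kappa(1/S_{a-1}-1/S_{b-1})$. So $O(L\ell^{1/5})$ of these vectors approximate every $p_a$ within $\ell^{-1/10}\sqrt{\kappa/S_{a-1}}$. Summing Lemma \ref{lem:avg} over this net gives
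\begin{equation}\label{net}
\E\max_a\frac{\|R(\ii)\tilde p_a\|^2}{\kappa w_a/m}\prec\ell^{-1/6}.
\end{equation}

\noindent\textbf{Traces.} Let $\mathcal A$ consist of $\sigma$ and the real and imaginary parts of
\[
\kappa\Theta\bar g,\qquad\sigma\mathbf 1_\alpha,\qquad\kappa\Lambda^2\rho\,\sigma\mathbf 1_\alpha\qquad(\alpha=1,2),
\]
where $\mathbf 1_\alpha$ projects onto class $\alpha$ and $\rho=\operatorname{diag}(\rho_j)$. Each $A\in\mathcal A$ satisfies $|A|\lesssim\sigma$. Let $\mu_q$ be the eigenvalues of $H_x$. Let $\Pi$ be its spectral projection onto $[-\ell_2,\ell_2]$, where $\ell_2=\ell^{1/200}$. By Lemma \ref{lem:avg} and Markov's inequality, outside probability $\Op(\ell^{-1/16})$,
\begin{equation}\label{que}
\|\Pi A\Pi-\langle A\rangle\Pi\|\lesssim\ell_2^2\,\ell^{-1/32}\le\ell^{-1/50}\qquad(A\in\mathcal A).
\end{equation}
Define the Nevanlinna function
\[
\s(\zeta)=\langle\sigma\rangle^{-1}\Tr\sigma(R(\zeta)-\Re r),\qquad
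\s[\zeta_1,\zeta_j]=\partial_{\zeta_j}\frac{\s(\zeta_1)-\s(\zeta_j)}{\zeta_1-\zeta_j}.
\]
By \eqref{scales}, $\s\prec1$.

\begin{lemma}\label{lem:traces}
On $\mathcal G$ and \eqref{que}, the following hold for $A,B\in\mathcal A$ with errors $\Op(\ell^{-1/800})$:
\begin{gather*}
\Tr A(R(\zeta)-r)\approx\langle A\rangle(\s(\zeta)-\ii),\qquad\Tr AR(\zeta)BR(\zeta)\approx\langle A\rangle\langle B\rangle\s'(\zeta),\\
\Tr AR(\zeta_j)\sigma R(\zeta_j)BR(\zeta_1)\approx\langle A\rangle\langle\sigma\rangle\langle B\rangle\,\s[\zeta_1,\zeta_j].
\end{gather*}
With the same error, $\s(\zeta)\approx\tilde\s(\zeta):=b+\sum_{|\mu_q|\le\ell_2}(\mu_q-\zeta)^{-1}$ for a real random variable $b$.
\end{lemma}

\begin{proof}
By \eqref{scales}, $\Tr\sigma\Im R\prec1$ at $\zeta$ and at $\ii\ell_2$. By \eqref{que}, $\Pi\sigma\Pi\gtrsim\Pi$. Hence
\[
\Tr\Pi\prec\ell_2,\qquad\|\Pi R(\zeta)\|_F^2\prec1,\qquad\|\sigma^{1/2}(1-\Pi)R(\zeta)\|_F^2\prec1/\ell_2.
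\]
In the traces with two or three resolvents, insert $\Pi$ next to each resolvent and apply \eqref{que}. This gives the second and third formulas. The same estimates apply to $\s'$ and to $\Im\s(\ii)$, which gives the statement about $\tilde\s$.

For the first formula, put $A^\circ=A-\langle A\rangle\sigma/\langle\sigma\rangle$ and $t=\ell_2^{1/2}$. By \eqref{scales}, $\Tr A^\circ(R(\ii t)-r)\prec t^{-1/2}$. Splitting the eigenvalues at $\ell_2$ gives
\[
\Tr A^\circ(R(\zeta)-R(\ii t))=(\zeta-\ii t)\Tr A^\circ R(\zeta)R(\ii t)\prec\ell_2\ell^{-1/50}+t/\ell_2.\qedhere
\]
\end{proof}

\subsection{Loop equations}

A Nevanlinna function is \emph{particle-generated} if the measure in its integral representation is a locally finite sum of unit point masses. It extends to the lower half-plane by reflection. For a function $\Phi$ of $\s(\zeta_2),\dots,\s(\zeta_p)$, put
\[
\mathcal T_\Phi(\s)=\big(\s(\zeta_1)^2+1+\s'(\zeta_1)\big)\Phi+2\sum_{j=2}^p\partial_j\Phi\cdot\s[\zeta_1,\zeta_j].
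\]
Coinciding points are allowed. If $\Phi$ is not holomorphic, we include the conjugate points in the list and use Wirtinger derivatives.

\begin{prop}[Bourgade and Huang {\cite[Lemma 2.1, Theorem 1.5]{BH}}]\label{prop:BH}
A locally uniform limit of particle-generated Nevanlinna functions is particle-generated, and the point measures converge vaguely. Suppose that a random particle-generated $\s$ has all moments finite at each nonreal point. Suppose also that $\E\,\mathcal T_\Phi(\s)=0$ for $\Phi=\prod_{j=2}^p\s(\zeta_j)$, for all $p\ge1$ and all nonreal $\zeta_1,\dots,\zeta_p$. Then the poles of $\s$ form the process $\mathrm{Sine}_1$.
\end{prop}

\begin{lemma}\label{lem:loop}
Let $\Phi$ be smooth, and suppose that it and its first two derivatives grow at most quadratically. Then $\E\,\mathcal T_\Phi(\s)\to0$.
\end{lemma}

\begin{proof}
We have $\|R\tilde e_a\|^2\prec\rho_a$. So inserting an edge $\{a,j\}$ changes $R$ by $-R(\tilde e_a\tilde e_j^\top+\tilde e_j\tilde e_a^\top)R$, up to $\Op(\gamma\sqrt{\rho_a\rho_j})$ in trace norm. It also changes $R\tilde e_l$ by $\Op(\gamma\sqrt{\rho_l})$ in norm. Thus $F=\Phi$ is a test function, with
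\[
F'_{il}=-\langle\sigma\rangle^{-1}\sum_j\partial_j\Phi\cdot\tilde e_i^\top R(\zeta_j)\sigma R(\zeta_j)\tilde e_l.
\]
By \eqref{iso} and \eqref{net}, condition \eqref{delta} holds with a random $\delta\prec1$ such that $\E\delta\prec\ell^{-1/24}$. Deleting an edge adds only $\Op(\gamma)$ to $\delta$.

Apply Lemma \ref{lem:ibp} at $\zeta_1$ with $v=i$. Multiply by $\omega_i=\Lambda^2\rho_i/\cN$ and sum over $i$. Lemma \ref{lem:disc} gives
\[
\sum_i\omega_iw_i\sqrt{\rho_0\rho_i}\lesssim1,\qquad\sum_i\omega_i\kappa\theta_i(|g_i|+\rho_i)\lesssim1.
\]
The first bound controls the error in Lemma \ref{lem:ibp}. The second lets us use
\[
(MG)_{ii}+\Sigma_iG_{ii}=-\Delta_i/g_i+(V\Delta)_iG_{ii}+\Op(\gamma\kappa\theta_i|G_{ii}|),\qquad\Delta_i=G_{ii}-g_i.
\]
Together they let us replace $V$ by $V^0$.

The mean term is
\[
\sum_i\omega_i(\bar MG)_{ii}=G_{f0}+\sum_i\omega_i(M_1G)_{ii},\qquad f=\sum_i\omega_iw_ie_i.
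\]
Here $\|f\|_*^2\lesssim1/\rho_0$. By \eqref{norms} and \eqref{iso}, the mean term is $\Op(\ell^{-1/24})$ in $L^1$. We arrive at
\begin{equation}\label{sd}
\E\sum_i\omega_i\Big[F\Big(-\frac{\Delta_i}{g_i}+(V^0\Delta)_i(g_i+\Delta_i)+\sum_lV^0_{il}G_{li}^2\Big)-2\sum_lV^0_{il}F'_{il}G_{li}\Big]\prec\ell^{-1/24}.
\end{equation}

Split $V^0$ by classes. Each sum in \eqref{sd} then becomes a combination, with bounded coefficients, of traces from Lemma \ref{lem:traces} and products of two such traces. They are all $\Op(1)$, so the event on which \eqref{que} fails is negligible. That lemma allows the substitutions
\[
\Delta_i\to(\s-\ii)\Im g_i,\qquad G_{li}^2\to\s'\Im g_i\Im g_l,\qquad
F'_{il}G_{li}\to-\Im g_i\Im g_l\sum_j\partial_j\Phi\cdot\s[\zeta_1,\zeta_j].
\]
Put $\vartheta_i=w_i\Im k_{(i)}$. Then $\Im g_i=|g_i|^2\vartheta_i$, and $(V^0\Im g)_i=\vartheta_i(1+\Op(\gamma))$. The first two terms in row $i$ of \eqref{sd} become
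\[
(\s-\ii)\vartheta_i\big(-\bar g_i+g_i+(\s-\ii)\Im g_i\big)=\vartheta_i\Im g_i\,(\s^2+1).
\]
The other two terms carry the same factor $\vartheta_i\Im g_i$. Therefore
\[
\Big(\sum_i\omega_i\vartheta_i\Im g_i\Big)\,\E\,\mathcal T_\Phi(\s)\prec\ell^{-1/800}.
\]
The terms of the sum are positive, and those in $\mathcal R$ contribute $\gtrsim1$. Taking $C_2$ large finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:goe}]
We first bound moments. Fix $\zeta_1$, $p\ge0$ and $B\ge1$, and write $\s=\s(\zeta_1)$. Apply Lemma \ref{lem:loop} with
\[
\Phi=(\bar\s^2+1)\,Y,\qquad Y=\Big(\frac{1+|\s|^2}{1+|\s|^2/B}\Big)^p.
\]
For a Nevanlinna function, $\s'(\zeta_1)$, $\s[\zeta_1,\zeta_1]$ and $\s[\zeta_1,\bar\zeta_1]$ are all $O(|\s|)$. Hence
\[
\E|\s^2+1|^2Y\le C_p\,\E(1+|\s|)^3Y+o(1).
\]
So $\limsup_n\E|\s|^4Y\le C_p'$, uniformly in $B$. Thus $\s$ is tight for locally uniform convergence, and every subsequential limit has all moments.

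By Lemma \ref{lem:traces}, such a limit is also a limit of $\tilde\s$, so it is particle-generated. It satisfies $\E\,\mathcal T_\Phi=0$ for compactly supported $\Phi$ whose arguments include $\s(\zeta_1)$. By dominated convergence, the same holds for polynomial $\Phi$. Proposition \ref{prop:BH} shows that $\sum_q\delta_{\mu_q}$ converges to $\mathrm{Sine}_1$.

It remains to pass from $H_x$ to $M$. On \eqref{que}, every unit vector $f$ satisfies
\[
|f^\top(\sigma-\langle\sigma\rangle)f|\lesssim\ell^{-1/50}+\|(1-\Pi)f\|=o(1)\big(1+f^\top|H_x|f\big).
\]
For bounded $y$, the matrix $H_x-y(1-\sigma)$ therefore lies between the two matrices
\[
H_x-y\langle1-\sigma\rangle\pm o(1)(1+|H_x|).
\]
It is also congruent to $M-\lambda-y\Lambda^2/\cN$. By Sylvester's law of inertia, the number of eigenvalues of $M$ below $\lambda+y\Lambda^2/\cN$ lies between the numbers of $\mu_q$ below $y\langle1-\sigma\rangle\pm o(1)$. Finally,
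\[
\langle1-\sigma\rangle\,\cN/\Lambda^2=\sum_j\Im g_j\sim\pi\nu_n(\lambda_0)\sim\pi\nu_n(\lambda).
\]
So on each bounded interval the points of $\Xi_\lambda$ are the $\mu_q$, up to $o(1)$.
\end{proof}

\section{The largest eigenvalues}

In case (a) of Theorem \ref{thm:transition} we have $\lambda_*\le mL^{-C_0}$, so the claims follow from Theorems \ref{thm:goe} and \ref{thm:deloc}. The formula for $\nu_n$ is in Lemma \ref{lem:qve}.

Now assume case (b). The level spacing is of order $\delta=\lambda_*/m\ge L^{C_0}$. We work under $\Q$. Every statement will hold with very high probability, so it transfers to $\P$ by Lemma \ref{lem:transfer}. Let $I'$ be a slightly larger interval of the same form as $I_n$.

\subsection{Reduction to the hubs}

Call the first $n_0=\lceil mL^{25}\rceil$ vertices hubs, and write
\[
M=\begin{pmatrix}M_H&B^\top\\B&M_2\end{pmatrix}.
\]
Let $B_i$ be the columns of $B$. All other vertices have $w_j\le\lambda_*^2L^{-12}$.

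The matrix Bernstein inequality \cite{Tro} states the following. A sum of independent centered symmetric $n\times n$ matrices, of norm $O(1)$ and with matrix variance at most $v$, has norm $O(\sqrt{vt}+t)$ outside probability $2ne^{-t}$. We apply it to the edges in $M_2$, with $v\lesssim\lambda_*^2L^{-12}$ and $t=L^5$. Since $\|\bar M\|\lesssim mL$, we get $\|M_2\|=o(\lambda_*)$.

For $x\in I'$, the number of eigenvalues of $M$ above $x$ therefore equals the number of positive eigenvalues of
\[
F(x)=M_H-x+B^\top(x-M_2)^{-1}B.
\]

\begin{lemma}\label{lem:hubs}
Put $\Omega_i(x)=(w_i-x^2)/x$. With very high probability, all entries of $F(x)-\operatorname{diag}\Omega(x)$ are $\Op(1)$, uniformly for $x\in I'$.
\end{lemma}

\begin{proof}
All entries of $M$ are $\Op(1)$, and all degrees are $O(w_j)$. We use
\[
(x-M_2)^{-1}=x^{-1}+x^{-2}M_2+x^{-2}M_2(x-M_2)^{-1}M_2.
\]
Given the weights, the rows of $B$ are independent. Lemma \ref{lem:weights} gives $\sum_{l>n_0}h_l=1+\Op(m/\sqrt D)$ and $\sum_lV_{li}V_{lj}\prec m$. Bernstein's inequality then yields
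\[
B_i^\top B_i=w_i+\Op(\lambda_*),\qquad B_i^\top B_j\prec m\quad(i\ne j),\qquad\sum_lw_lB_i(l)\prec m\sqrt D.
\]
Now condition on the set of edges that end at $i$ and the set that end at $j$. The other edges remain independent, with laws at most $2p_a$. Bernstein's inequality gives
\[
B_i^\top M_2B_j\prec m^2,\qquad(M_2B_i)_l\prec1+mw_l/\sqrt D.
\]
The degree bound gives $\sum_l(M_2B_i)_l\prec m\sqrt D$. Hence
\[
\|M_2B_i\|^2\prec m\sqrt D+\frac{m^2}D\sum_lw_l^2\prec m\lambda_*^2+m^3\lesssim\lambda_*^3.
\]
After division by the relevant powers of $x$, each error term is $\Op(1)$.
\end{proof}

\subsection{The hub levels}

\begin{lemma}\label{lem:poisson}
With very high probability, every interval of length $\delta$ in $I'$ contains $\Op(1)$ of the points $\sqrt{w_j}$. For each Lipschitz, compactly supported $f\ge0$, with very high probability,
\[
\frac1{|I_n|}\int_{I_n}\exp\Big(-\sum_jf\big(\pi\nu_n(x)(\sqrt{w_j}-x)\big)\Big)dx=\exp\Big(-\frac1\pi\int(1-e^{-f})\Big)+o(1).
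\]
\end{lemma}

\begin{proof}
The relevant vertices lie outside the clique and have $j\asymp m$. For them, $w_j=\bar w_j\chi_j(1+\Op(1/m))$. The first claim follows from Chernoff's bound.

Divide $I_n$ into blocks of length $\asymp\lambda_*m^{-1/4}$. Only an interval of $O(m^{3/4})$ indices $j$ can contribute to a given block. On that interval, the proof of Lemma \ref{lem:weights} shows that $S_j/s_j$ is constant up to a factor $1+\Op(m^{-9/8})$. Thus
\[
\sqrt{w_j}=\xi\,Y_j\big(1+\Op(m^{-9/8})\big),\qquad Y_j=(D\psi_js_j)^{1/2},
\]
where $\xi=1+\Op(1/m)$ does not depend on $j$. The last factor moves each point by $\Op(m^{-1/8})$ spacings. The factor $\xi$ shifts the block by $\Op(1)$ of its $\asymp m^{3/4}$ spacings. So we may replace $\sqrt{w_j}$ by the independent variables $Y_j$ in the block average.

Changing one $Y_j$ changes this average by $O(m^{-3/4})$. By McDiarmid's inequality, it is within $\Op(m^{-3/8})$ of its mean.

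The density of $\sqrt m\log(Y_j^2/\bar w_j)$ converges uniformly to the standard normal density, with uniform exponential tails. The points $\log\bar w_j$ are spaced at distance $\asymp1/m$. So each $Y_j$ falls in a given interval of length $O(\delta)$ with probability $O(m^{-1/2})$. By a Riemann sum, the total density of the $Y_j$ at $x$ is asymptotic to the density of the points $\sqrt{\bar w_j}$. That density is $2mD/x^5\sim\nu_n(x)$. Taking the product over $j$ shows that the mean converges to the stated limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transition}(b)]
Let $L^C$ be the bound in Lemma \ref{lem:hubs}, and suppose that $\sum_{i\le n_0}|\Omega_i(x)|^{-1}<L^{-C}$. Then
\[
\big\||\Omega|^{-1/2}(F-\Omega)|\Omega|^{-1/2}\big\|<1,
\]
so $F(x)$ and $\operatorname{diag}\Omega(x)$ have the same inertia. In that case the number of eigenvalues of $M$ above $x$ equals the number of points $\sqrt{w_j}$ above $x$.

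Since $|\Omega_i(x)|\ge|\sqrt{w_i}-x|$, the average of $\sum_i\min(1,|\Omega_i(x)|^{-1})$ over $I'$ is $O(n_0L/\lambda_*)=\Op(1/\delta)$. The two counting functions therefore agree on all but a fraction $o(1)$ of $I'$. With probability $1-o(1)$ over $\lambda$, they agree at any fixed finite set of points $\lambda+y/(\pi\nu_n(\lambda))$. Lemma \ref{lem:poisson} now gives the Poisson limit.

Finally, let $\mathbf u=(\mathbf u_H,\mathbf u')$ be a unit eigenvector with eigenvalue $x\in I_n$. Then $\mathbf u'=(x-M_2)^{-1}B\mathbf u_H$ and $\|B_i\|\lesssim\lambda_*$, so $\|\mathbf u_H\|_1\gtrsim1$. The equation $F(x)\mathbf u_H=0$ gives
\[
|\Omega_i(x)|\,|\mathbf u_i|\prec\|\mathbf u_H\|_1.
\]
By Lemma \ref{lem:poisson}, only $\Op(1)$ hubs have $|\Omega_i(x)|\le\delta$, and the sum of $|\Omega_i(x)|^{-1}$ over the other hubs is $\Op(1/\delta)$. Those $\Op(1)$ hubs therefore carry at least half of $\|\mathbf u_H\|_1$. Hence $\|\mathbf u\|_\infty^2\ge L^{-C'}$ for an absolute constant $C'$.
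\end{proof}

\section{AI statement}
This paper was written by an AI system. Its proofs have not been formally verified.

\end{document}
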